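# One More Bit: Minimax Rates for Multi-Category CDF Estimation under Censoring with Plausible Deniability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu & Liu (2026) estimate the joint distribution of a sensitive number and a label with $K$ categories from $n$ reports censored above a random threshold. At privacy budget $\epsilon\le1$, their error bound has order $\epsilon^{-1}n^{-1/3}$, with an extra logarithmic factor in the sup-norm. We determine the optimal error among all mechanisms sharing three privacy properties of theirs: censoring, deniability, and a cap on evidence for large values. For $0<\epsilon\le1$, $n\epsilon\ge1$ and every $K$, we obtain the minimax $L_1$, $L_2$ and sup-norm risks up to constant factors. A single non-interactive mechanism, which adds one private bit to the censored report, attains all three.

The $L_1$ and $L_2$ upper bounds hold for every distribution. The sup-norm result assumes a bounded density and concerns non-interactive protocols. The lower bounds assume a continuous, strictly increasing threshold distribution. At $\epsilon=1$ and $K\ge\sqrt n$, the optimal $L_2$ risk is $n^{-1/2}\log^{3/2}n$. In the same setting, the original reports cannot give better than $n^{-1/3}$, and symmetric local privacy cannot give better than $n^{-1/4}$.

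## 1. Introduction

A survey about debt or insurance claims often records a number that is sensitive only when it is large. It may also record a label, such as a postal code, that could identify the respondent. Local differential privacy (LDP) protects all values alike, and the resulting loss of accuracy grows with the number of labels.

Hu & Liu (2026) proposed asymmetrically censored randomized response (ACRR) for this situation. Each respondent receives a random threshold. Those above it send a blank, and those below it send either their label or the same blank. Their main result (Theorem 2) bounds the $L_1$ and $L_2$ errors of a likelihood estimator by $\mathcal O_p((1-e^{-\epsilon})^{-1}n^{-1/3})$ for fixed $K$. Under density assumptions, it bounds the sup-norm error by the same quantity times $\log^{1/3}n$.

We replace all three bounds by the minimax rates, including their dependence on $\epsilon$ and $K$. The privacy model is Definition 2, which ACRR satisfies. For $\epsilon=1$ and $K\le n$, the comparison is as follows. The last column assumes a bounded density and non-interactive collection.

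| | $L_1$ | $L_2$ | sup-norm |
|---|---|---|---|
| Hu & Liu, $K$ fixed | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}\log^{1/3}n$ |
| Minimax rate | $\sqrt{K/n}\,\log(en/K)$ | $\sqrt{\log(eK)/n}\,\log(en)$ | $n^{-1/2}\log^{3/2}(en)$ |

### 1.1. Related works

ACRR extends the threshold protocol of Liu et al. (2024). Its analysis rests on the theory of current status data with competing risks (Groeneboom et al., 2008; Malov, 2021). Its privacy notion comes from utility-optimized LDP (Murakami & Kawamoto, 2019). For a finite alphabet with a fixed sensitive set, Acharya et al. (2020) found the optimal rates under asymmetric privacy, and Yoon et al. (2025) found the exact constants. Those results do not treat ordered domains or random thresholds.

Under symmetric LDP, hierarchical range queries (Cormode et al., 2019; see also Edmonds et al., 2020, and Afzali et al., 2026) already beat the cube-root rate. For fixed $\epsilon$, fixed $K$ and bounded densities, they give $L_2$ error $n^{-1/2}\log n$ and sup-norm error $n^{-1/2}\log^{3/2}n$. We do not claim these two upper bounds as new. The closest sharp result is due to Liu et al. (2026). For $K=1$ and smooth positive densities, they prove that the minimax integrated squared error under LDP has order $\log^2(n\epsilon^2)/(n\epsilon^2)$.

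We go beyond these results in two ways. Our lower bounds hold in the larger asymmetric class, where LDP lower bounds can fail. Our upper bounds are sharp jointly in $n$, $\epsilon$ and $K$, and with many labels they are polynomially smaller than what either ACRR or LDP can achieve.

Several tools are borrowed:

- Sampling a Haar level and sending one randomized sign follows Cormode et al. (2019) and Bassily & Smith (2015).
- The estimator uses soft thresholding (Donoho & Johnstone, 1994) and medians of means (Nemirovsky & Yudin, 1983).
- Bounding the total information in a report by Bessel's inequality follows Barnes et al. (2020) and Acharya et al. (2023).
- Liu et al. (2026) obtained logarithmic lower bounds by making many resolutions share one such information budget.

### 1.2. Outline

Our report contains three sources of information about a Haar coefficient of the CDF: the censored label, the extra bit, and their product. The estimator chooses among them separately for each category, location and scale. The lower bounds rest on an inequality for arbitrary mechanisms (Lemma 7), whose three terms match these three sources.

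Section 2 defines the privacy model, and Section 3 gives the mechanism and the estimators. Section 4 states the main results. Sections 5 and 6 discuss implementation and limitations. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Local and Utility-Optimized Privacy

Inputs are pairs $(x,y)\in[0,1]\times[K]$, where $[K]=\{1,\dots,K\}$. Given a public threshold $t$, a mechanism draws a report $z$ from a jointly measurable density $q_t(z\mid x,y)$ with respect to a $\sigma$-finite measure $\nu$. A user's public random seed counts as part of the report.

The mechanism is $\epsilon$-LDP if $q_t(z\mid x,y)\le e^\epsilon q_t(z\mid x',y')$ for all arguments. Utility-optimized LDP (ULDP) requires this only for a set of protected outputs. Every other output identifies a single non-sensitive input.

**Definition 1** (ACRR; Hu & Liu, 2026). If $x\le t$, report $y$ with probability $1-e^{-\epsilon}$. In all other cases report the blank symbol $\perp$.

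### 2.2. Censoring with Plausible Deniability

**Definition 2.** A mechanism is *$\epsilon$-deniable* if, for each $t$, there is a measurable set $\mathcal Z_t$ of protected outputs with the following properties.

- **(P1) Censoring.** $q_t(z\mid x,y)=0$ whenever $x>t$ and $z\notin\mathcal Z_t$.
- **(P2) Deniability.** $q_t(z\mid x,y)\le e^\epsilon q_t(z\mid x',y')$ for all pairs of inputs and all $z\in\mathcal Z_t$.
- **(P3) Direction.** $q_t(z\mid x,y)\le e^\epsilon q_t(z\mid x',y)$ for all $z$, all $y$ and all $x'\le x$.

ACRR is $\epsilon$-deniable with $\mathcal Z_t=\{\perp\}$. So is every $\epsilon$-LDP mechanism, with all outputs protected.

Conditions (P1) and (P2) are ULDP with sensitive set $\{x>t\}$, except that an unprotected output may reveal less than the whole input. Condition (P3) is our formalization of the goal, stated by Hu and Liu, that no report should point to a large value. It is a context-aware constraint in the sense of Acharya et al. (2020). Without it, a mechanism could publish a large $x$ exactly whenever the threshold happened to be larger still. Our mechanism satisfies (P3), and our lower bounds assume it.

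## 3. Methodology

### 3.1. Problem Formulation

The $n$ users hold i.i.d. pairs $(X_i,Y_i)$. They receive i.i.d. thresholds $T_i\sim G$, independent of the data, where $G$ is a known distribution on $[0,1]$. Each user reports once. A protocol is *non-interactive* if the users' mechanisms are fixed in advance. It is *sequentially interactive* if each mechanism may depend on earlier thresholds and reports.

The target is $\mathbf F=(F_1,\dots,F_K)$, where $F_k(t)=\mathbb P(X\le t,Y=k)$. We use the three losses of Hu and Liu:

$$
R_p=\Big(\mathbb E\sum_k\int|\widehat F_k-F_k|^p\,dG\Big)^{1/p}\quad(p=1,2),\qquad
R_\infty=\mathbb E\max_k\sup_t|\widehat F_k(t)-F_k(t)|.
$$

Throughout, $0<\epsilon\le1$ and $n\epsilon\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Put

$$
u=n\epsilon^4,\quad \ell=\log(en\epsilon),\quad \bar K=\min(K,1/\epsilon),\quad s=\min(K,u^{1/4}),\quad \bar s=\min(s,1/\epsilon).
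$$

We describe the method for uniform $G$. Appendix A.1 reduces the general case to this one.

### 3.2. Data Collection

A *dyadic number* is one of $1,1/2,1/4,\dots$, and $\lfloor x\rfloor_2$ is the largest dyadic number not exceeding $x$. A *dyadic interval* is $I=(ih,(i+1)h]\subset(0,1]$, with $h$ dyadic and $i$ an integer.

Let $\psi_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere. The tent function $\Lambda_I(x)=|I|^{-1}\int_x^1\psi_I$ takes values in $[0,1/2]$ and vanishes outside $I$. By Fubini's theorem, the Haar coefficients of $F_k$ are

$$
\theta_{k,I}=|I|^{-1}\int\psi_IF_k=\mathbb E\big[\mathbf 1_{Y=k}\Lambda_I(X)\big].\tag{1}
$$

The extra bit is spent on three windows of scales, one for each loss:

$$
(h_-,h_+)=\Big(\sqrt{\tfrac{K\bar K}{n\epsilon^2}},\ \tfrac{\epsilon}{\bar K}\Big),\qquad
\Big(\tfrac{\bar s}{\sqrt{n\epsilon^2}},\ \tfrac{\epsilon}{\bar s}\Big),\qquad
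\Big(\sqrt{\tfrac{\ell}{n\epsilon^2}},\ \epsilon\Big).\tag{2}
$$

All three have $h_+\le1$. Retain those with $h_-\le h_+$; the second is always retained. For each retained window, form the distribution on dyadic $h\le h_+$ proportional to $\min(1,h/h_-)$. Let $(w_h)$ be the average of these distributions. Each normalizing constant is at most $3+\log_2(h_+/h_-)$, so every retained window satisfies

$$
w_h\gtrsim L^{-1}\min(1,h/h_-)\quad\text{for }h\le h_+,\qquad L=\log(eh_+/h_-).\tag{3}
$$

Set $\rho=1-e^{-\epsilon/2}$ and $\gamma=\tanh(\epsilon/4)$, so that $\rho\asymp\gamma\asymp\epsilon$.

**Definition 3** (ACRR+). A user with input $(x,y)$ and threshold $t$ receives a public seed. It consists of a scale $H\sim w$ and independent uniform signs $\xi_{k,I}$, for $k\in[K]$ and dyadic $I$ of length $H$. The user sends two conditionally independent messages:

1. the ACRR report $A\in[K]\cup\{\perp\}$ with budget $\epsilon/2$;
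2. a bit $B\in\{-1,1\}$ with mean $\gamma\sum_{|I|=H}\xi_{y,I}\Lambda_I(x)$.

**Proposition 1.** *ACRR+ is $\epsilon$-deniable, with protected set $\{A=\perp\}$.*

*Proof.* The probability of a report is a product of factors for the seed, for $B$ and for $A$. The first does not depend on the input. The second varies between inputs by a factor of at most $(1+\gamma)/(1-\gamma)=e^{\epsilon/2}$. For $A=\perp$, the third lies in $[e^{-\epsilon/2},1]$. For $A=k$, it equals $\rho\mathbf 1_{x\le t,\,y=k}$, which is nonincreasing in $x$ and vanishes for $x>t$. These facts give (P1)–(P3). ∎

ACRR+ discloses labels less often than ACRR does at the same budget. On the other hand, its bit can distinguish two values on the same side of the threshold, by a likelihood ratio of at most $e^{\epsilon/2}$. Theorem 4 shows that some dependence of this kind is needed to beat the cube-root rate.

### 3.3. Recovering the Distribution

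Labels are rarely disclosed when $X$ is near $1$. We therefore partition $(0,1)$ into the dyadic *shells* $S_d=(1-2d,1-d]$, for $d=1/2,1/4,\dots$. Define

$$
\pi_{k,d}=\frac1d\int_{1-d}^1F_k,\qquad\text{so that}\quad F_k\le\pi_{k,d}\text{ on }S_d\quad\text{and}\quad\sum_k\pi_{k,d}\le1.
$$

For a dyadic $I\subset S_d$ of length $h$, each report gives three scores:

$$
U^{(1)}_{k,I}=\frac{\psi_I(T)\mathbf 1_{A=k}}{\rho h},\qquad
U^{(2)}_{k,I}=\frac{\mathbf 1_{H=h}\,\xi_{k,I}B}{\gamma w_h},\qquad
U^{(3)}_{k,I}=U^{(2)}_{k,I}\,\frac{\mathbf 1_{A=k,\,T>1-d}}{\rho d}.
$$

Lemma 5 shows that each is unbiased for $\theta_{k,I}$. At $x=\pi_{k,d}$, their second moments are bounded, up to constants, by the respective entries of the minimum in

$$
\sigma_h^2(x)=\frac1n\min\Big\{\frac{x}{\epsilon h},\ \frac1{\epsilon^2w_h},\ \frac{x}{\epsilon^3d\,w_h}\Big\}.\tag{4}
$$

When $w_h=0$, the last two scores and entries are omitted. Both algorithms below return zero if $n<8$.

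**Algorithm 1** (integrated losses). Form eight disjoint groups of $n_0=\lfloor n/8\rfloor$ users, and call one of them the pilot group. Return zero on shells with $d<1/(n\epsilon)$. For every other shell and every $k$, proceed as follows.

1. Let $\widehat\pi=\widehat\pi_{k,d}$ be $2/(n_0\rho d)$ times the number of pilot reports with $A=k$ and $T>1-d$. If $\widehat\pi=0$, return zero on this shell.
2. For each dyadic $h\in[1/(n\epsilon),d]$, choose the score attaining the minimum in $\sigma_h=\sigma_h(\widehat\pi)$. For each $I\subset S_d$ of length $h$, let $\widetilde\theta_{k,I}$ be the median of that score's averages over the other seven groups.
3. Set $\widehat\theta_{k,I}=\operatorname{sign}(\widetilde\theta_{k,I})(|\widetilde\theta_{k,I}|-\lambda_h)_+$, where $\lambda_h=\sigma_h\{d\sigma_h/(h\widehat\pi)\}^{1/5}\mathbf 1_{d\sigma_h>h\widehat\pi}$.
4. Let $\widehat\mu$ be the average of $\mathbf 1_{A=k,\,T\in S_d}/(\rho d)$ over the seven groups. On $S_d$, return $\widehat\mu+\sum_I\widehat\theta_{k,I}\psi_I$, clipped to $[0,\widehat\pi]$.

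For the sup-norm, put

$$
\tau=\Big(\frac{\ell}{n\epsilon}\Big)^{1/3}\le1,\qquad b=\Big(\frac{\ell}{n\epsilon^2}\Big)^{1/2}.\tag{5}
$$

Since $\tau^3=\epsilon b^2$, we have $\epsilon\le\tau\le b$ if $u\le\ell$, and $b<\tau<\epsilon$ if $u>\ell$.

**Algorithm 2** (sup-norm). Let $\delta=\lfloor\min(\tau,b)\rfloor_2$ and $\delta^*=\lfloor\max(\tau,\epsilon)\rfloor_2$.

1. Set $\widehat F_k=0$ for every label not disclosed by the first $\lfloor n/2\rfloor$ users.
2. For a dyadic $J$ of length $\delta$, let $J^*\supset J$ be the dyadic interval of length $\delta^*$. For each remaining label, average
$$
Z_{k,J}=\frac{\mathbf 1_{A=k,\,T\in J^*}}{\rho\delta^*}+\sum_{J\subsetneq I\subset J^*}\psi_I(J)\,U^{(2)}_{k,I}
$$
over the other users. Here $\psi_I(J)$ is the constant value of $\psi_I$ on $J$.
3. Return this average on $J$, clipped to $[0,1]$, and put $\widehat F_k(0)=0$.

## 4. Minimax properties

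Define

$$
r_1=\begin{cases}
\min\big\{1,\ (K/(n\epsilon))^{1/3}\big\},&u\le K\bar K^3,\\[3pt]
\sqrt{\dfrac{K\bar K}{n\epsilon^2}}\ \log\dfrac{eu}{K\bar K^3},&u>K\bar K^3,
\end{cases}
\qquad
r_\infty=\begin{cases}
(\ell/(n\epsilon))^{1/3},&u\le\ell,\\[3pt]
\sqrt{\dfrac{\ell}{n\epsilon^2}}\ \log\dfrac{eu}{\ell},&u>\ell,
\end{cases}
$$

$$
r_2=\begin{cases}
(n\epsilon)^{-1/3},&u\le1,\\[3pt]
n^{-3/8}\epsilon^{-1/2},&1<u\le\bar K^4,\\[3pt]
\sqrt{\dfrac{\bar K\log(es/\bar K)}{n\epsilon^2}}\ \log\dfrac{eu}{\bar K^4},&u>\bar K^4.
\end{cases}
$$

**Theorem 2** (Upper bounds). *Let $0<\epsilon\le1$, $n\epsilon\ge1$ and $K\ge1$, and collect the data by ACRR+. For every $G$ and every law of $(X,Y)$, Algorithm 1 satisfies*

$$R_1\lesssim r_1,\qquad R_2\lesssim r_2.$$

*If $G$ is continuous and $X$ has a density at most $\Gamma$ with respect to $G$, then Algorithm 2 satisfies $R_\infty\lesssim\Gamma r_\infty$.*

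The density condition holds for some $\Gamma$ whenever $X$ and $T$ have continuous positive densities on $[0,1]$. The algorithm does not use $\Gamma$.

Let $\mathcal P$ be the set of laws under which $X$ has a density in $[1/2,3/2]$ with respect to $G$.

**Theorem 3** (Lower bounds). *Let $0<\epsilon\le1$, $n\epsilon\ge1$ and $K\ge1$. Let $G$ be continuous, and strictly increasing on $[0,1]$. For every sequentially interactive protocol of $\epsilon$-deniable mechanisms and every estimator,*

$$\sup_{\mathcal P}R_1\gtrsim r_1,\qquad\sup_{\mathcal P}R_2\gtrsim r_2.$$

*If the protocol is non-interactive, then also $\sup_{\mathcal P}R_\infty\gtrsim r_\infty$.*

**Remark 1.** For all $u$, each rate is at most a constant times the expression on its first line, because logarithms are dominated by powers. For fixed $K$, Theorem 2 therefore improves the order of each bound of Hu and Liu by at least a factor $\epsilon^{2/3}$. It improves the exponent of $n$ once $n\epsilon^4$ is large.

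**Remark 2.** For $K=1$ and $n\epsilon^4>1$, we have $r_2^2=\log^2(en\epsilon^4)/(n\epsilon^2)$, compared with $\log^2(n\epsilon^2)/(n\epsilon^2)$ under LDP. So for a single category and fixed $\epsilon$, asymmetry gains only a constant factor. It changes the rate when the budget is small or the labels are numerous.

Neither earlier family of mechanisms attains these rates in general.

**Theorem 4** (Separation). *Assume the setting of Theorem 3.*

*(i) Suppose each mechanism depends on its input only through $(\mathbf 1_{x>t},y)$, as ACRR does. Then Theorem 3 holds, for every $u$, with each rate replaced by the expression on its first line.*

*(ii) Suppose each mechanism is $\epsilon$-LDP. Then $\sup_{\mathcal P}R_2^2\gtrsim\min\{1,\ (n\epsilon^2)^{-1/2},\ K/(n\epsilon^2)\}$.*

Part (ii) has the form of the multinomial bound of Duchi et al. (2018) and is included for comparison. For $\epsilon=1$ and $K\ge\sqrt n$, parts (i) and (ii) give $L_2$ lower bounds $n^{-1/3}$ and $n^{-1/4}$, whereas $r_2\asymp n^{-1/2}\log^{3/2}(en)$.

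**Remark 3.** For $1<\epsilon\le\epsilon_0$, the minimax rates are those for $\epsilon=1$, with constants depending on $\epsilon_0$. For the upper bounds, run ACRR+ with budget $1$. The lower bounds use privacy only through Lemma 7. Its proof then gives the bound for budget $1$, with a constant depending on $\epsilon_0$.

## 5. Implementation

A user compares $x$ with the threshold, evaluates one tent function and reads one sign. The analysis uses only pairwise independence of the signs, so a short hash seed can generate them. The server needs only averages, medians and thresholding, and it handles only labels that have been disclosed. We have not optimized the constants, and we report no experiments.

## 6. Conclusion and Future Work

One extra bit makes censored randomized response rate-optimal among $\epsilon$-deniable mechanisms for all three losses, under the assumptions of Theorems 2 and 3. We have not determined the leading constants or the rates as $\epsilon\to\infty$. We also leave open whether interaction can improve the sup-norm rate.

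## A. Proof of main results

### A.1. Reduction to uniform thresholds

The server draws a uniform $T'$ and issues $T=G^{-1}(T')$, where $G^{-1}$ is the quantile function. The user computes $A$ from $(X,Y,T)$, and computes $B$ from $(X',Y)$ with $X'=G(X-)$. The proof of Proposition 1 is unchanged.

We have $\{X'<T'\}\subset\{X\le T\}\subset\{X'\le T'\}$ and $\mathbb P(X'=T')=0$. The server therefore observes the uniform-threshold protocol for $(X',Y)$. The subdistribution functions $F_k^\circ$ of this pair satisfy $F_k^\circ(T')=F_k(T)$ almost surely.

For $p=1,2$, let $\widehat F_k(t)$ be the average of $\widehat F_k^\circ$ under the conditional law of $T'$ given $T=t$. By Jensen's inequality, this does not increase the loss. Under the sup-norm assumptions, $X'$ has density at most $\Gamma$ and $F_k=F_k^\circ\circ G$, so we use $\widehat F_k^\circ\circ G$.

If $G$ is continuous and strictly increasing, it is an increasing bijection of $[0,1]$. It then preserves Definition 2, the losses and the class $\mathcal P$. We may thus assume from now on that $G$ is uniform.

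### A.2. Proof of Theorem 2: integrated losses

Every rate is at least $(n\epsilon)^{-1/2}$, so the case $n<8$ is trivial. Assume $n\ge8$.

**Lemma 5.** *Each $U^{(j)}_{k,I}$ has mean $\theta_{k,I}$. With $\pi=\pi_{k,d}$, the three second moments are at most $\pi/(\rho h)$, $1/(\gamma^2w_h)$ and $\pi/(\gamma^2\rho d\,w_h)$.*

*Proof.* The claims for $U^{(1)}$ follow from $\mathbb P(A=k\mid T)=\rho F_k(T)$ and $F_k\le\pi$ on $I$.

Orthogonality of the signs gives $\mathbb E[U^{(2)}_{k,I}\mid X,Y]=\mathbf 1_{Y=k}\Lambda_I(X)$, which has mean $\theta_{k,I}$ by (1). When this conditional mean is nonzero, $Y=k$ and $X\le1-d$, so $\mathbb P(A=k,T>1-d\mid X,Y)=\rho d$. Given $(X,Y)$, the pair $(T,A)$ is independent of the seed and the bit. Hence $U^{(3)}$ is also unbiased.

Finally, $(U^{(2)})^2=\mathbf 1_{H=h}/(\gamma w_h)^2$ is independent of $(T,A)$, and $\mathbb P(A=k,T>1-d)=\rho d\pi$. This gives the last two moments. ∎

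**Lemma 6.** *Let $\theta\in\mathbb R^M$ satisfy $\sum_j|\theta_j|\le x$, where $x>0$. Let $\widetilde\theta_j$ be the median of seven independent unbiased estimates of $\theta_j$ with variances $\lesssim\sigma^2$. Soft thresholding at $\lambda=\sigma(M\sigma/x)^{1/5}\mathbf 1_{M\sigma>x}$ gives*

$$\mathbb E\sum_j(\widehat\theta_j-\theta_j)^2\lesssim\min\{M\sigma^2,\ M^{1/5}x^{4/5}\sigma^{6/5}\}.$$

*Proof.* Put $N_j=\widetilde\theta_j-\theta_j$. If $|N_j|>y$, then at least four of the seven estimates err by more than $y$. Chebyshev's inequality gives $\mathbb P(|N_j|>y)\lesssim(\sigma/y)^8$. Hence $\mathbb EN_j^2\lesssim\sigma^2$ and $\mathbb EN_j^6\lesssim\sigma^6$.

If $M\sigma\le x$, then $\lambda=0$ and the minimum is $M\sigma^2$, so the claim follows. Suppose $M\sigma>x$. When $|N_j|\le\lambda$, the thresholded value lies between $0$ and $\theta_j$, and within $2\lambda$ of $\theta_j$. Since soft thresholding is 1-Lipschitz, in general

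$$|\widehat\theta_j-\theta_j|\le\min(|\theta_j|,2\lambda)+(|N_j|-\lambda)_+.$$

The square is at most $4\lambda|\theta_j|+2N_j^6/\lambda^4$. The risk is therefore $\lesssim\lambda x+M\sigma^6/\lambda^4=2M^{1/5}x^{4/5}\sigma^{6/5}$. ∎

**Step 1: reduction to a deterministic bound.** Define

$$
W_d(x)=\sum_{h\text{ dyadic}}\min\big\{d\sigma_h^2(x),\ d^{1/5}(hx)^{4/5}\sigma_h^{6/5}(x)\big\}.
$$

Fix $k$ and $d\ge1/(n\epsilon)$, write $\pi=\pi_{k,d}$, and condition on the pilot group.

Suppose first that $\widehat\pi\ge\pi$. Clipping then cannot increase the error. By (1), at each scale the coefficients in $S_d$ have absolute sum at most $\pi$. Apply Parseval's identity on $S_d$, using $\int\psi_I^2=|I|$. There are three contributions.

- The shell mean contributes $d\operatorname{Var}(\widehat\mu)\lesssim\pi/(n\epsilon)$, since $\widehat\mu$ is unbiased.
- The omitted scales contribute at most $\sum_{h<1/(n\epsilon)}h\pi^2\le2\pi/(n\epsilon)$.
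- The other scales contribute $\lesssim W_d(\widehat\pi)$, by Lemmas 5 and 6 with $M=d/h$.

If instead $\widehat\pi<\pi$, the integrated squared error is at most $d\pi^2$. The pilot count is binomial with mean $n_0\rho d\pi$, so this event has probability at most $4/(n_0\rho d\pi)$ by Chebyshev's inequality. Combining the two cases,

$$
\mathbb E\Big[\int_{S_d}(\widehat F_k-F_k)^2\ \Big|\ \text{pilot}\Big]\lesssim\zeta_{k,d}+W_d(\widehat\pi_{k,d}),\qquad \zeta_{k,d}\ge0,\quad\mathbb E\zeta_{k,d}\lesssim\frac{\pi_{k,d}}{n\epsilon}.
$$

Let $\Pi=\max(1,\sum_k\widehat\pi_{k,d})$. The total pilot count is binomial with mean at most $n_0\rho d$, and $n_0\rho d\gtrsim1$. Hence $\mathbb E\Pi^2\lesssim1$. For $c\ge1$ we have $\sigma_h^2(cx)\le c\sigma_h^2(x)$, and so $W_d(\widehat\pi_{k,d})\le\Pi^2W_d(\widehat\pi_{k,d}/\Pi)$.

There are $\lesssim\ell$ shells with $d\ge1/(n\epsilon)$. The other shells have total length at most $2/(n\epsilon)$, and $\sum_kF_k\le1$ on them. Let $\Sigma=\{x\in[0,1]^K:\sum_kx_k\le1\}$. Summing over shells, and using Cauchy–Schwarz for $R_1$, we obtain

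$$
R_2^2\lesssim\frac{\ell}{n\epsilon}+\sum_d\sup_{x\in\Sigma}\sum_kW_d(x_k),\qquad
R_1\lesssim\sqrt{\frac K{n\epsilon}}+\sum_d\sup_{x\in\Sigma}\sum_k\sqrt{d\,W_d(x_k)}.\tag{6}
$$

**Step 2: two bounds on $W_d$.** By the first entry of (4), the summand of $W_d$ is at most

$$\min\big\{dx/(n\epsilon h),\ d^{1/5}x^{7/5}(n\epsilon)^{-3/5}h^{1/5}\big\}.$$

The two terms cross at $h=(d^2/(xn\epsilon))^{1/3}$. Summing a geometric series on each side of this point gives

$$W_d(x)\lesssim d^{1/3}x^{4/3}(n\epsilon)^{-2/3}.\tag{7}$$

Now take a retained window, with $L$ as in (3), and put $v(x)=\min\{1,x/(\epsilon d)\}$. By (4), $\sigma_h^2(x)\le v(x)/(n\epsilon^2w_h)$. We claim that

$$
W_d(x)\lesssim\frac{dx}{n\epsilon h_+}+\frac{L^2d\,v(x)}{n\epsilon^2}+d^{1/5}(h_-x)^{4/5}\Big(\frac{Lv(x)}{n\epsilon^2}\Big)^{3/5}.\tag{8}
$$

For $h>h_+$, the summands are at most $dx/(n\epsilon h)$, which gives the first term. There are $\lesssim L$ scales in $[h_-,h_+]$, and by (3) each contributes $\lesssim Ldv(x)/(n\epsilon^2)$. For $h<h_-$, (3) bounds the summand by a constant times $(h/h_-)^{1/5}$ times the third term. This proves (8).

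**Step 3: the $L_1$ loss.** Clipping gives $R_1\le1+\sum_dd\sum_k\mathbb E\widehat\pi_{k,d}\le3$. This settles the case $K>n\epsilon$, where $r_1=1$.

Let $K\le n\epsilon$. Then $\sqrt{K/(n\epsilon)}\le r_1$. By (6), (7) and $\sum_kx_k^{2/3}\le K^{1/3}$, we get $R_1\lesssim(K/(n\epsilon))^{1/3}$.

If $u>K\bar K^3$, use the first window in (2), for which $Lh_-\asymp r_1$. Since $\sum_kv(x_k)\le\bar K/d$, Hölder's inequality gives

$$
\sum_kx_k^{1/2}\le K^{1/2},\qquad\sum_kv(x_k)^{1/2}\le\Big(\frac{K\bar K}d\Big)^{1/2},\qquad\sum_kx_k^{2/5}v(x_k)^{3/10}\le\Big(\frac{K\bar K}d\Big)^{3/10}.
$$

By (8),

$$\sum_k\sqrt{d\,W_d(x_k)}\lesssim h_-\big(d+d^{1/2}L+d^{3/10}L^{3/10}\big).$$

Summing over $d$ proves $R_1\lesssim r_1$.

**Step 4: the $L_2$ loss.** By (6) and (7), $R_2^2\lesssim(n\epsilon)^{-2/3}$. This settles the case $u\le1$.

Let $u>1$, so that $1\le\bar s\le1/\epsilon$. Put $\beta=s/\bar s=\max(1,\epsilon s)$. The last two lines of $r_2$ combine into

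$$r_2^2=\frac{\bar s\log(e\beta)}{n\epsilon^2}\log^2\frac{eu}{\bar s^4}.\tag{9}$$

Use the second window in (2), for which $L\asymp\log(eu/\bar s^4)$. We have

$$\ell=\log(eu\epsilon^{-3})\le\log(eu/\bar s^4)+7\log(1/\epsilon)\lesssim L/\epsilon,$$

so the term $\ell/(n\epsilon)$ in (6) is $\lesssim r_2^2$.

Fix $d$ and $x\in\Sigma$. Call $k$ *light* if $x_k\le\bar s^3/u$, and *heavy* otherwise. By (7), the light categories together contribute

$$\lesssim d^{1/3}\,\bar s\,u^{-1/3}(n\epsilon)^{-2/3}=d^{1/3}\,\bar s/(n\epsilon^2).$$

The number of heavy categories is at most $\min(K,u/\bar s^3)\le\bar s\beta^4$. With $e_d=\min(1,d\beta^4)$, it follows that

$$d\sum_{\text{heavy}}v(x_k)\le\min(d\bar s\beta^4,1/\epsilon)\le\bar s\,e_d.$$

The last inequality holds because either $\beta=1$ or $\bar s=1/\epsilon$. Since $v\le1$, Hölder's inequality also gives $\sum x_k^{4/5}v(x_k)^{3/5}\le(\sum v(x_k))^{1/5}$, with both sums over heavy $k$. By (8), the heavy categories therefore contribute

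$$\lesssim\frac{\bar s}{n\epsilon^2}\big(d+L^2e_d+L^{3/5}e_d^{1/5}\big).$$

Finally, $\sum_de_d\le\sum_de_d^{1/5}\lesssim\log(e\beta)$. Together with (6) and (9), this proves $R_2\lesssim r_2$. ∎

### A.3. Proof of Theorem 2: sup-norm

By Lemma 5 and the Haar expansion on $J^*$, $\mathbb EZ_{k,J}$ is the average of $F_k$ over $J$. (The computation for $U^{(2)}$ in Lemma 5 applies to every dyadic $I$.) On $J$, this average differs from $F_k$ by at most $\Gamma\delta\le\Gamma r_\infty$.

If $u\le\ell$, then $J=J^*$, and both $\mathbb EZ_{k,J}^2$ and $|Z_{k,J}|$ are $\lesssim1/(\epsilon\tau)$.

If $u>\ell$, use the third window in (2), for which $Lb\asymp r_\infty$. The sum defining $Z_{k,J}$ has $\lesssim L$ terms. Their scales are distinct and lie in $[b,\epsilon]$, so at most one term is nonzero. By (3), $\mathbb EZ_{k,J}^2\lesssim L^2/\epsilon^2$ and $|Z_{k,J}|\lesssim L/\epsilon^2$.

In both cases,

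$$\mathbb EZ_{k,J}^2\lesssim nr_\infty^2/\ell,\qquad|Z_{k,J}|\lesssim nr_\infty/\ell.$$

By Bernstein's inequality, each average is within $Cr_\infty$ of its mean except with probability $2e^{-3\ell}$, for a universal $C$. There are $1/\delta\le2\sqrt{n\epsilon}$ cells. The set of labels kept in step 1 is independent of these averages and has expected size at most $n\epsilon$. A union bound therefore has total failure probability $\lesssim(n\epsilon)^{-3/2}$. Since the loss is at most $1$, the kept labels contribute $\lesssim\Gamma r_\infty$.

For a discarded label, the error is $p_k=F_k(1)$. Since $F_k(t)\ge p_k-\Gamma(1-t)$, each user discloses $k$ with probability $\rho\int F_k\ge\rho p_k^2/(2\Gamma)$. Thus, for a universal $C'$, a label with $p_k\ge C'\sqrt{\Gamma\ell/(n\epsilon)}$ is discarded with probability at most $e^{-\ell}$. The expected largest discarded mass is at most

$$C'\sqrt{\Gamma\ell/(n\epsilon)}+e^{-\ell}\sum_kp_k\lesssim\Gamma r_\infty.\qquad∎$$

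### A.4. The information in one report

Let $\phi$ be the piecewise linear function with values $0,-\frac12,1,-\frac12,0$ at $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. Direct calculation gives

$$|\phi|\le1,\quad|\phi'|\le6,\quad\int\phi=\int x\phi(x)\,dx=0,\quad\int\phi^2=\tfrac16,\quad\int(\phi')^2=20.$$

Put $\phi_I(x)=\phi((x-\inf I)/|I|)$. From now on, $L$ denotes a positive integer. For dyadic $\eta\le d\le1/4$, let $\mathcal T$ consist of the dyadic intervals in $S_d$ with lengths $\eta,\eta/4,\dots,\eta/4^{L-1}$. Then $\sum_{I\in\mathcal T}|I|=dL$.

If $I'\subsetneq I$ both belong to $\mathcal T$, then $\phi_I$ is affine on $I'$. Hence $\{\phi_I\}$ and $\{\phi_I'\}$ are both orthogonal families, with squared norms $|I|/6$ and $20/|I|$ respectively.

Fix integers $k\le m\le K$ and a mechanism. With the convention $0/0=0$, define

$$
q_0(t,z)=\frac1m\sum_{y\le m}\int_0^1q_t(z\mid x,y)\,dx,\qquad
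\mathcal I(g)=\int_0^1\!\!\int\frac{\big(\int q_t(z\mid x,k)g(x)\,dx\big)^2}{q_0(t,z)}\,\nu(dz)\,dt.
$$

Consider two laws on $[0,1]\times[m]$ whose subdensities are all at least $1/(2m)$. Suppose they differ only in category $k$, by the function $g$. The induced densities of (threshold, report) are both at least $q_0/2$, so

$$\mathrm{KL}\le\chi^2\le2\,\mathcal I(g).\tag{10}$$

**Lemma 7.** *There is a universal constant $C_0$ such that every $\epsilon$-deniable mechanism satisfies*

$$\sum_{I\in\mathcal T}|I|\,\mathcal I(\phi_I')\le C_0\,d\,D,\qquad D=\epsilon m\eta+\epsilon^2+\epsilon^3md.$$

*One may take $D=\epsilon m\eta$ for the mechanisms of Theorem 4(i), and $D=\epsilon^2$ for $\epsilon$-LDP mechanisms.*

*Proof.* Fix $t<1$ and $z$, and write $q(x)=q_t(z\mid x,k)$. Let $\mathcal E$ be the squared $L_2(S_d)$ distance from $q$ to the functions that are constant on dyadic cells of length $\eta$. Every $\phi_I'$ is orthogonal to those functions, so Bessel's inequality gives

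$$\sum_{I\in\mathcal T}|I|\Big(\int q\,\phi_I'\Big)^2\le20\,\mathcal E.$$

It remains to integrate $\mathcal E/q_0$ over $z$ and $t$.

*Protected outputs.* By (P2), $|q-q_0|\le(e^\epsilon-1)q_0$. Hence $\mathcal E/q_0\lesssim d\epsilon^2q_0$, which integrates to $\lesssim d\epsilon^2$.

*Unprotected outputs.* By (P1), $\mathcal E=0$ unless $t>1-2d$. Let $q_*(x)=\inf_{x'\le x}q(x')$. This function is nonincreasing, and (P3) gives $q_*\le q\le e^\epsilon q_*$.

Put $\omega_0=q_*(1/2)$. Since $q\ge\omega_0$ on $[0,1/2]$, we have $q_0\ge\omega_0/(2m)$. On $S_d\subset(1/2,1]$ we have $|q-q_*|\lesssim\epsilon\omega_0$. The oscillations of $q_*$ over the cells of $S_d$ sum to at most $\omega_0$, so its squared distance from the step functions is at most $\eta\omega_0^2$. Thus $\mathcal E\lesssim(d\epsilon^2+\eta)\omega_0^2$, and

$$\mathcal E/q_0\lesssim m(d\epsilon^2+\eta)\,q_t(z\mid0,k).$$

By (P1), the input $(1,k)$ always produces a protected output. By (P2), the input $(0,k)$ therefore produces an unprotected output with probability at most $1-e^{-\epsilon}\le\epsilon$. Integrating over unprotected $z$ and over $t>1-2d$ gives $\lesssim d\epsilon m(d\epsilon^2+\eta)$. This proves the general bound.

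For an LDP mechanism, take all outputs to be protected. For a mechanism as in Theorem 4(i), $q$ is constant on each side of $t$. Protected outputs then satisfy $\mathcal E\lesssim\eta\epsilon^2q_0^2\mathbf 1_{t\in S_d}$. Unprotected outputs satisfy $q=q_*$, which removes the term $d\epsilon^2$ from their bound. The total is $\lesssim d\epsilon m\eta$. ∎

**Lemma 8.** *Fix $m\le K$ and a finite set $\mathcal D$ of dyadic numbers $d\le1/4$. For each $d\in\mathcal D$, choose a dyadic $\eta\le d$, an integer $L\ge1$ and $a>0$ such that*

$$4^{L+1}am\le\eta,\qquad na^2D\le L/(16C_0),\tag{11}$$

*where $D$ is a value in Lemma 7 that applies to the mechanisms used. There is a prior on $\mathcal P$ under which every sequentially interactive protocol of such mechanisms, and every estimator, satisfy*

$$\mathbb E\int_{S_d}|\widehat F_k-F_k|^p\gtrsim d\,(a\sqrt L)^p\qquad\text{for all }k\le m,\ d\in\mathcal D,\ p\in\{1,2\}.$$

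*Proof.* Take independent uniform signs $\omega_{k,I}$. For $k\le m$, set

$$F_k^\omega(t)=\frac tm+\sum_{d\in\mathcal D}a\sum_{I\in\mathcal T}\omega_{k,I}\phi_I(t),$$

where $a$ and $\mathcal T$ depend on $d$. Set $F_k^\omega=0$ for $k>m$. On each shell, the derivative of the perturbation is bounded in absolute value by $6a\sum_{j<L}4^j/\eta\le1/(2m)$. These laws therefore belong to $\mathcal P$, and (10) applies to them.

Fix $k$ and $d$. Let $\mathsf P_\omega$ be the law of the transcript, and let $\omega^I$ be $\omega$ with the sign $\omega_{k,I}$ reversed. Apply the chain rule for KL divergence, using (10) and Lemma 7 at each history. For every $\omega$,

$$\sum_{I\in\mathcal T}\frac{|I|}{dL}\,\mathrm{KL}(\mathsf P_\omega\,\|\,\mathsf P_{\omega^I})\le\frac{8C_0na^2D}{L}\le\frac12.$$

By Pinsker's and Jensen's inequalities, the same weighted average of total variation distances is at most $1/2$.

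Draw $\omega'$ from the posterior, independently of $\omega$ given the transcript. Its coordinates are randomized tests, so

$$\mathbb P(\omega'_{k,I}\ne\omega_{k,I})\ge\tfrac12\big(1-\mathbb E_\omega\mathrm{TV}(\mathsf P_\omega,\mathsf P_{\omega^I})\big).$$

The weighted average of these probabilities is at least $1/4$.

Let $\Delta=F_k^\omega(t)-F_k^{\omega'}(t)$, with $t$ independent and uniform on $S_d$. Orthogonality gives $\mathbb E\Delta^2\ge a^2L/6$. Each $t$ lies in $L$ intervals of $\mathcal T$, so $\mathbb E(\sum_I\omega_{k,I}\phi_I(t))^4\le3L^2$. The same holds for $\omega'$, and hence $\mathbb E\Delta^4\le48a^4L^2$. By Hölder's inequality,

$$\mathbb E|\Delta|\ge(\mathbb E\Delta^2)^{3/2}(\mathbb E\Delta^4)^{-1/2}\gtrsim a\sqrt L.$$

The pairs $(\omega,\widehat{\mathbf F})$ and $(\omega',\widehat{\mathbf F})$ have the same law, so $\mathbb E|\Delta|\le2\,\mathbb E|\widehat F_k(t)-F_k^\omega(t)|$. This proves the case $p=1$. Jensen's inequality gives the case $p=2$. ∎

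### A.5. Proof of Theorem 3

Below, $c>0$ is a sufficiently small universal constant. Given $m$ and $d$, put

$$
\alpha=\epsilon^2\max(1,4\epsilon md),\qquad\eta_*=\frac{\alpha}{\epsilon m},\qquad V=\frac{n\epsilon\eta_*^3}{m}=\frac u{m^4}\max(1,4\epsilon md)^3.
$$

Then $D\le\epsilon m(\eta+2\eta_*)$. We only use shells with $4d\ge\epsilon/m$, which ensures $\eta_*\le4d$. We make two choices of parameters in Lemma 8.

**Choice (a), for $V\ge1$.** Take $\eta=\lfloor\eta_*/4\rfloor_2$, $L=1+\lfloor\frac14\log_4V\rfloor$ and $a=c\sqrt{L/(n\alpha)}$. Since $D\le3\alpha$, the second condition in (11) holds. We also have $L\le4^{L-1}\le V^{1/4}$ and $m/\sqrt{n\alpha}=\eta_*/\sqrt V$. Hence $4^{L+1}am\le16c\eta_*\le\eta$. This choice gives

$$a\sqrt L\gtrsim\log(eV)/\sqrt{n\alpha}.$$

**Choice (b), for $V\le1$ and $d=1/4$.** Put $\tau_m=\min\{1,(m/(n\epsilon))^{1/3}\}$, so that $\eta_*\le\tau_m$. Take $\eta=\lfloor\tau_m/4\rfloor_2$, $L=1$ and $a=c\tau_m/m$. Then $D\le3\epsilon m\tau_m$, so $na^2D\le3c^2$. Also $16am\le\eta$, so (11) holds.

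**The $L_1$ loss.** Take $m=K$ and $\mathcal D=\{1/4\}$. Then $\alpha=\epsilon^2K/\bar K$ and $V=u/(K\bar K^3)$. Sum the conclusion of Lemma 8 over $k$. Choice (b) gives the first line of $r_1$, and choice (a) gives the second.

**The $L_2$ loss.** If $u\le1$, choice (b) with $m=1$ gives $R_2\gtrsim(n\epsilon)^{-1/3}$.

Let $u>1$. Take $m=\lfloor s\rfloor$ and $\beta'=\max(1,\epsilon m)$. Then $\bar s/2\le m/\beta'\le\bar s$ and $\beta'\asymp\beta=s/\bar s$. Let $\mathcal D$ consist of the dyadic $d$ with $(\beta')^{-1/2}\le4d\le1$. It has $\asymp\log(e\beta)$ elements.

Each $d\in\mathcal D$ satisfies $4d\ge1/m$ and $\alpha=4d\beta'\epsilon^2$. Since $u/m^4\ge1$,

$$V\ge\frac u{m^4}(\beta')^{3/2}\ge\Big(\frac{u(\beta')^4}{m^4}\Big)^{3/8}\ge\Big(\frac u{\bar s^4}\Big)^{3/8}\ge1.$$

Use choice (a) on every shell in $\mathcal D$. By Lemma 8 and (9),

$$\sup_{\mathcal P}R_2^2\gtrsim m\sum_{d\in\mathcal D}\frac{d\,\log^2(eu/\bar s^4)}{4d\beta'\,n\epsilon^2}\gtrsim r_2^2.$$

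**The sup-norm.** We use the following case of Tsybakov (2009, Theorem 2.5). Suppose that $M\ge2$ and that parameters indexed by $0,\dots,M$ are pairwise at distance at least $2\varrho$. If $M^{-1}\sum_{j=1}^M\mathrm{KL}(\mathsf P_j\,\|\,\mathsf P_0)\le\frac1{16}\log M$, then every estimator errs by at least $\varrho$ with probability at least $1/4$ under one of them.

Take $m=1$ and $d=1/4$. With $\tau$ and $b$ as in (5), set

$$\eta=\lfloor\tau/8\rfloor_2,\qquad L=1+\lfloor\log_4\max(1,\tau/b)\rfloor,\qquad a=c\min(\tau,b).$$

Then $4^{L+1}a\le16c\tau\le\eta$. Since $D\le3\epsilon\max(\tau,\epsilon)$, the two cases listed after (5) both give $na^2D\le3c^2\ell$. Since $\tau/b=(u/\ell)^{1/6}$, we have $aL\gtrsim r_\infty$.

The shell $S_d$ contains $M=d/\eta\ge2/\tau\ge2$ cells of length $\eta$. From $\ell\le2\sqrt{n\epsilon}$, we get

$$\log M\ge\tfrac23\log2+\tfrac16\log(n\epsilon)\ge\ell/6.$$

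For $v\in S_d$, define

$$\Phi_v(t)=\sum_{I\in\mathcal T}\phi_I(v)\phi_I(t),\qquad F_1^v(t)=t+a\Phi_v(t),$$

with all other categories empty. As in Lemma 8, these laws belong to $\mathcal P$. Let $\mathsf P_v$ be the transcript law under $F_1^v$, and let $\mathsf P_0$ be the transcript law under $F_1(t)=t$.

The protocol is non-interactive, so user $i$ has a fixed information functional $\mathcal I_i$. Under $\mathsf P_0$, the density of that user's threshold and report is exactly the corresponding $q_0$. Hence

$$\mathrm{KL}(\mathsf P_v\,\|\,\mathsf P_0)\le\kappa(v):=a^2\sum_{i=1}^n\mathcal I_i(\Phi_v').$$

Orthogonality of the functions $\phi_I(v)$ and Lemma 7 give

$$\int_{S_d}\kappa(v)\,dv=\frac{a^2}6\sum_{i=1}^n\sum_{I\in\mathcal T}|I|\,\mathcal I_i(\phi_I')\le\frac{C_0c^2d\,\ell}2.$$

On each cell $J$ of length $\eta$, the function $\Phi_v(v)=\sum_I\phi_I(v)^2$ takes values in $[0,L]$ and has average $L/6$. It is therefore at least $L/12$ on a subset of $J$ of measure at least $\eta/12$. Choose $v_J$ in that subset with $\kappa(v_J)\le(12/\eta)\int_J\kappa$. For small $c$,

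$$\frac1M\sum_J\kappa(v_J)\le6C_0c^2\ell\le\frac1{16}\log M.$$

Each $\Phi_{v_J}$ vanishes outside $J$. The $M$ alternatives and the uniform law are thus pairwise at sup-norm distance at least $aL/12$. The cited theorem gives $\sup_{\mathcal P}R_\infty\gtrsim aL\gtrsim r_\infty$. ∎

### A.6. Proof of Theorem 4

(i) Lemma 7 allows $D=\epsilon m\eta$. Choice (b) then satisfies (11) without any condition on $V$. Taking $m=K$ gives the $L_1$ bound, and taking $m=1$ gives the $L_2$ bound.

In the sup-norm argument, keep $\eta=\lfloor\tau/8\rfloor_2$ and take $L=1$ and $a=c\tau$. Then $4^{L+1}a\le\eta$ and $na^2D\le c^2\ell$. The rest of the argument is unchanged and gives $\sup_{\mathcal P}R_\infty\gtrsim\tau$.

(ii) Lemma 7 allows $D=\epsilon^2$. Take $d=\eta=1/4$, $L=1$,

$$m=\min\big\{K,\lceil\sqrt{n\epsilon^2}\,\rceil\big\},\qquad a=c\min\big\{1/m,\ (n\epsilon^2)^{-1/2}\big\}.$$

Then (11) holds, and Lemma 8 gives $\sup_{\mathcal P}R_2^2\gtrsim ma^2$. If $n\epsilon^2\le1$, this is a constant. Otherwise $m\le2\sqrt{n\epsilon^2}$, so $ma^2\gtrsim\min\{K,\sqrt{n\epsilon^2}\}/(n\epsilon^2)$. ∎
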